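# Relaxation Gaps at Every Target and the Role of ic-Cone-Convexlikeness in Smooth Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the interior condition in Sach's notion of ic-cone-convexlikeness can be omitted for optimal control problems, at least for most right-hand sides of the constraints. The answer depends on the number of equality constraints. Suppose that the dynamics are bounded and Lipschitz, that there is one equality constraint, and that the ordering and inequality cones have nonempty interior. Then, close cone-convexlikeness gives the global Lagrange multiplier rule for all but countably many values of the equality constraint. For any number $d\ge2$ of equality constraints, we construct a closely cone-convexlike $C^\infty$ problem with two control values which has a solution and a positive relaxation gap at every feasible target. These targets fill a cube, and the multiplier rule fails at each interior one. We also construct an autonomous $C^\infty$ problem in $\mathbb R^7$ whose gap persists under all small changes of the initial state, the final state, and the duration.

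**Key Words.** Convexlikeness, reachable sets, relaxation gaps, Lagrange multipliers, weak efficiency.

## 1. Introduction

Let $U$ be a compact metric space. Let $f(t,x,u)$ be continuous, bounded, and Lipschitz in $x\in\mathbb R^n$ with a constant $\lambda$ independent of $(t,u)$. Denote by $Q\subset C([T_0,T_1],\mathbb R^n)$ the set of solutions of

$$\dot x=f(t,x,u(t)),\qquad x(T_0)=x^0, \tag{1}$$

generated by measurable controls with values in $U$. The elements of $Q$ are the ordinary trajectories. The elements of its uniform closure $\operatorname{cl}Q$, which is compact, are the relaxed trajectories. Let $D$ and $E$ be closed convex cones in locally convex spaces $Y$ and $Z$, with $D\ne Y$. Let $F:\operatorname{cl}Q\to Y$ and $G:\operatorname{cl}Q\to Z$ be continuous. For a target $z\in Z$, we consider the problem

$$(\mathrm P_z)\qquad \min\ F(x),\qquad \text{s.t. } x\in Q,\quad G(x)\in z-E.$$

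If $D$ and $E$ have nonempty interior, convexity of the closure of a suitable image set is enough to produce Lagrange multipliers (see Refs. 1–3). Equality constraints make the interior of $E$ empty. This case was treated by Huang (Ref. 4) and, more generally, by Sach (Ref. 1), who introduced ic-cone-convexlikeness. By Proposition 2.7 of Ref. 1, this notion adds to the convexity of $\operatorname{cl}A$ the requirement

$$\operatorname{int}\operatorname{cl}A=\operatorname{int}A\ne\emptyset, \tag{2}$$

where $A$ is a cone generated by the image of the problem. Condition (2) is difficult to verify. One may hope that, for problems with regular data, the multiplier rule needs it only at exceptional targets.

For control problems, passing to the closure means relaxation. Let $Y=\mathbb R$ and $D=\mathbb R_+$. Let $v(z)$ be the infimum in $(\mathrm P_z)$, and let $\hat v(z)$ be the infimum obtained when $Q$ is replaced by $\operatorname{cl}Q$. There is a relaxation gap at $z$ if $\hat v(z)<v(z)$. The hope just expressed thus leads to a question of independent interest: can a relaxation gap always be removed by a small change of the target?

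Several conditions are known to exclude gaps. They include normality (Refs. 5–7), calmness (Ref. 8), and concavity conditions on the dynamics (Ref. 9). Calmness holds for almost all right-hand sides when the constraints are finitely many inequalities (Ref. 10). For analytic systems, and under a Lie rank condition, the accessibility theorems of Refs. 11–12 give reachable sets a dense relative interior. In the standard examples of a gap, built on the equations $\dot\xi=u$, $\dot m=\xi^2$ with $u=\pm1$ and $m(T_0)=m(T_1)$, the target is exceptional. The gaps in Ref. 13 concern a different relaxation, which also admits averages of distinct trajectories.

We show that the answer changes between one and two equality constraints.

(a) With one equality constraint and no other constraint, gaps occur at countably many targets at most. If the problem is closely cone-convexlike and $\operatorname{int}D\ne\emptyset$, the multiplier rule holds outside this countable set. The rule remains valid when inequality constraints given by a cone with nonempty interior are added (Theorem 3.1 and Proposition 3.1).

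(b) With $d\ge2$ equality constraints, a closely cone-convexlike $C^\infty$ problem can have a gap at every point of a $d$-dimensional cube of feasible targets, and no multiplier at any interior target (Theorem 3.2).

(c) For an autonomous $C^\infty$ problem with fixed endpoints in $\mathbb R^7$, a gap can occur on an open set of initial states, final states, and durations (Theorem 3.3).

Statement (a) is elementary and serves to locate the threshold. The main results are (b) and (c). To our knowledge, no smooth problem with a gap on an open set of targets was known. The underlying phenomenon is that a fixed-time reachable set of dimension at most three can be dense in a cube of any dimension $n\ge4$ (Theorem 2.2).

Our construction uses a tree whose ends fill a cube. This idea comes from the singular surjections of Kaufman (Ref. 14) and Bates (Ref. 15); see also Kupka's counterexample to Sard's theorem in infinite dimensions (Ref. 16). The new point is to realize such a tree by a smooth differential equation in finite dimensions, in such a way that relaxed trajectories reach its ends while ordinary ones stop after finitely many edges.

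We write $K=D\times E$, and $D^+$, $E^+$ denote the positive dual cones. The reachable set of (1) is $R=\{x(T_1):x\in Q\}$. We call (1) a smooth bang-bang system if $U=\{-1,1\}$ and $f=f_0(t,x)+uf_1(t,x)$, where $f_0,f_1$ are $C^\infty$ and vanish for large $|x|$. In our examples, all the trajectories under consideration with $|u|\le1$ remain in a bounded set. It is understood that the formulas are multiplied by a smooth cutoff equal to $1$ near that set. We use the classical relaxation theorem in the following form.

**Theorem 1.1.** See Ref. 17, Chapter 2. For a smooth bang-bang system, $\operatorname{cl}Q$ is the set of solutions of (1) generated by measurable controls with values in $[-1,1]$.

**Lemma 1.1.** Let $\Lambda=e^{\lambda(T_1-T_0)}$. Any $x,x'\in Q$ can be joined by a continuous path in $Q$ which stays within distance $\Lambda\|x-x'\|$ of $x$.

**Proof.** Let $u,u'$ generate $x,x'$. Let $x_s$ be generated by the control equal to $u'$ on $[T_0,s]$ and to $u$ afterward. Then, $x_{T_0}=x$, $x_{T_1}=x'$, and $x_s=x'$ on $[T_0,s]$. Gronwall's inequality gives

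$$\|x_s-x\|\le\Lambda\|x'-x\|,\qquad \|x_s-x_{s'}\|\le2\Lambda|s-s'|\sup|f|. \qquad\square$$

## 2. Closely Convex Sets Generated by Control Systems

In this section, we compare the images of $Q$ with their closures. We first recall some terminology.

**Definition 2.1.** See Refs. 1 and 3. A nonempty set $A$ is closely convex if $\operatorname{cl}A$ is convex. It is i-convex if $\operatorname{int}A$ is convex and $A\subset\operatorname{cl}\operatorname{int}A$. The pair $(F,G)$ is closely $K$-convexlike if $(F,G)(Q)+K$ is closely convex.

By Proposition 2.2 of Ref. 1, a set is i-convex exactly when it is closely convex and satisfies (2). For a single real function, little is lost in passing from $\operatorname{cl}Q$ to $Q$.

**Theorem 2.1.** Let $g:\operatorname{cl}Q\to\mathbb R$ be continuous. There is a countable set $N\subset\mathbb R$ such that, for all $r\notin N$,

$$\operatorname{cl}\{x\in Q:g(x)=r\}=\{x\in\operatorname{cl}Q:g(x)=r\}.$$

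**Proof.** Let $(x_i)$ be a dense sequence in $Q$. For $j\ge1$, let $Q_{ij}$ be the path component of $x_i$ in $\{x\in Q:\|x-x_i\|\le\Lambda/j\}$. By Lemma 1.1, $Q_{ij}$ contains every $x\in Q$ with $\|x-x_i\|\le1/j$. Each set $g(Q_{ij})$ is an interval, possibly a point. Let $N$ consist of the endpoints of all these intervals.

Let $x\in\operatorname{cl}Q$ and $g(x)=r\notin N$. Given $j$, choose $i$ with $\|x-x_i\|<1/j$. Then, $x\in\operatorname{cl}Q_{ij}$, so that $r\in\operatorname{cl}g(Q_{ij})$. Since $r$ is not an endpoint, there is $x'\in Q_{ij}$ with $g(x')=r$, and $\|x'-x\|\le(\Lambda+1)/j$. This proves one inclusion. The other follows from the continuity of $g$. $\square$

In higher dimensions, the loss can be almost total.

**Theorem 2.2.** For each $n\ge4$, there is a time-dependent smooth bang-bang system in $\mathbb R^n$ with the following properties:

(i) $R$ is contained in countably many affine subspaces of dimension three;

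(ii) $\operatorname{cl}R\supset[-1,1]^n$;

(iii) the projection of $R$ on the last $n-2$ coordinates has empty interior, and its closure is $[-1,1]^{n-2}$. In particular, it is closely convex and not i-convex.

The proof requires two lemmas, which are also the main tools of Section 3.

Fix $d\ge1$. Let $B=[-1,1]^d$ and let $e_1,\dots,e_d$ be the unit vectors of $\mathbb R^d$. Put

$$w_k=2^{-j}e_i,\qquad\text{if } k=d(j-1)+i,\quad j\ge1,\quad1\le i\le d.$$

Then, $|w_k|\le2^{-k/d}$. Using binary expansions in each coordinate, we obtain

$$B=\Big\{\sum_{k\ge1}\sigma_kw_k:\sigma_k=\pm1\Big\}=\Big\{\sum_{k\ge1}\theta_kw_k:|\theta_k|\le1\Big\}. \tag{3}$$

For $k\ge1$ and signs $\sigma_1,\dots,\sigma_k$, the points

$$\Big(2^{-k}(2-\theta),\ \sum_{l<k}\sigma_lw_l+\theta\sigma_kw_k\Big),\qquad0\le\theta\le1, \tag{4}$$

form a segment, which we call an edge of level $k$. Let $\Gamma\subset(0,1]\times B$ be the union of all edges. Let $S$ be its projection on $\mathbb R^d$, which is a countable union of segments. Finally, put

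$$\Gamma(z)=\{c:(c,z)\in\Gamma\}.$$

**Lemma 2.1.** If $d\ge2$, then $\Gamma(z)$ is finite for every $z\in\mathbb R^d$. If $d=1$, it is finite for every dyadic rational $z$.

**Proof.** There are finitely many edges of each level, and each edge projects injectively. So, it suffices to bound the levels $k$ of the edges whose projections contain $z$.

Let $d\ge2$ and $k>d$. Choose $i$ such that $e_i$ is not parallel to $w_k$. By (4),

$$z_i=\sum_{j=1}^q\pm2^{-j},\qquad\text{with } q\ge\lfloor(k-1)/d\rfloor\ge1.$$

Thus, $z_i$ is an odd multiple of $2^{-q}$. Each coordinate of $z$ has this property for at most one $q$. Hence, $k$ is bounded.

Let $d=1$, let $z\in2^{-q}\mathbb Z$ with $q\ge0$, and let $k\ge q+2$. The sum over $l<k$ in (4) is an odd multiple of $2^{-(k-1)}$, while $z$ is an even multiple of this number. Their distance exceeds $|w_k|=2^{-k}$. So, no edge of level $k$ lies over $z$. $\square$

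We fix four $C^\infty$ functions on $\mathbb R$:

- $\psi$ has values in $[0,1]$, has compact support in $(0,1)$, and equals $1$ on $[1/4,3/4]$;
- $\kappa$ has values in $[0,1]$, has compact support in $(-2,2)$, and equals $1$ on $[-1,1]$;
- $\chi$ has values in $[0,1]$, equals $1$ on $(-\infty,0]$, and vanishes on $[1,\infty)$;
- $\beta$ is nonnegative, has compact support in $(0,1)$, and has integral $1$.

By the intermediate value theorem,

$$\Big\{\int_0^1\beta u\,dt:\ u=\pm1\text{ with at most one switch}\Big\}=[-1,1]. \tag{5}$$

**Lemma 2.2.** There exist a number $\delta\in(0,1/10)$ and $C^\infty$ maps

$$a:\mathbb R\to[0,1],\qquad \ell:\mathbb R^2\to\mathbb R_+,\qquad b:\mathbb R^3\to\mathbb R^d$$

with the following properties. The function $a$ is even, satisfies $|\dot a|\le1$, and vanishes near $0$ and for $|t|\ge1$. The maps $\ell(t,m)$ and $b(t,\xi,m)$ vanish for $t\notin(0,1)$. Put

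$$p(t,\xi)=(\xi^2-a(t)^2)^2.$$

Call a pair $(\xi,m)$ of Lipschitz functions on $[0,1]$ admissible if $|\dot\xi|\le1$ and $\dot m=p(t,\xi)$ almost everywhere, and define its output as

$$\Big(\int_0^1\ell(t,m(t))\,dt,\ \int_0^1b(t,\xi(t),m(t))\,dt\Big).$$

Then:

(i) The output of every admissible pair belongs to $[0,1]\times B$.

(ii) For each $z\in B$, some admissible pair with $m\equiv0$ and $\xi(0)=\xi(1)=0$ has output $(0,z)$.

(iii) Every admissible pair with $m(0)\ge\delta$ has output $(1,0)$.

(iv) Every admissible pair with $m(0)\ge0$ and $m(1)>0$ has its output in $\Gamma$. This applies whenever $m(0)\ge0$ and $|\dot\xi|=1$ almost everywhere.

**Proof.** We begin with the construction. For $k\ge1$, put

$$t_k=1-\frac1k,\qquad\tau_k=t_{k+1}-t_k=\frac1{k(k+1)},\qquad a_k=\alpha e^{-\sqrt k},\qquad\delta_k=\frac{a_k^5}{32}.$$

Here, $\alpha>0$ is so small that $a_k\le\tau_k$ and $a_k\sup|\dot\psi|\le\tau_k$ for all $k$. Let $\delta=\delta_1\le2^{-10}$ and

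$$a(t)=\sum_{k\ge1}a_k\,\psi\big((|t|-t_k)/\tau_k\big).$$

The terms are smooth and have disjoint supports, and $\sum_k a_k\tau_k^{-q}<\infty$ for every $q$. So, $a$ is $C^\infty$ and has the stated properties. Moreover,

$$a=a_k\quad\text{on }[t_k+\tau_k/4,\ t_k+3\tau_k/4]. \tag{6}$$

Let $J_k=[t_k+\tau_k/2,\ t_k+3\tau_k/4]$ and define

$$\beta_k(t)=\frac4{\tau_k}\,\beta\Big(\frac{4(t-t_k)}{\tau_k}-2\Big),\qquad
\chi_k(m)=\chi\Big(\frac{m-\delta_{k+1}}{\delta_k-\delta_{k+1}}\Big),\qquad
\rho_k(\xi)=1-2\chi\Big(\frac\xi{a_k}+\frac12\Big).$$

The function $\beta_k$ is supported in $J_k$ and has integral $1$. The function $\chi_k$ equals $1$ for $m\le\delta_{k+1}$ and vanishes for $m\ge\delta_k$. The function $\rho_k$ has values in $[-1,1]$ and equals the sign of $\xi$ for $|\xi|\ge a_k/2$. Set

$$\ell(t,m)=\sum_{k\ge1}2^{-k}\beta_k(t)\,[1-\chi_k(m)],\qquad
b(t,\xi,m)=\sum_{k\ge1}\beta_k(t)\chi_k(m)\rho_k(\xi)\,w_k. \tag{7}$$

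To check smoothness, observe that

$$\delta_k/\delta_{k+1}=e^{5(\sqrt{k+1}-\sqrt k)}\ge1+1/\sqrt{k+1}.$$

Consequently, the numbers $1/\tau_k$, $1/a_k$, and $1/(\delta_k-\delta_{k+1})$ are all at most $Ce^{6\sqrt k}$, with $C$ independent of $k$. Each partial derivative of order $q$ of the $k$th term of either series in (7) is therefore bounded by

$$C_q\,2^{-k/d}e^{6(q+1)\sqrt k}.$$

These bounds are summable in $k$. Hence, $\ell$ and $b$ are $C^\infty$.

For an admissible pair, put

$$\theta_k=\int_{J_k}\beta_k(t)\chi_k(m(t))\,dt,\qquad
\zeta_k=\int_{J_k}\beta_k(t)\chi_k(m(t))\rho_k(\xi(t))\,dt.$$

Then, $|\zeta_k|\le\theta_k\le1$, and the output equals

$$\Big(\sum_{k\ge1}2^{-k}(1-\theta_k),\ \sum_{k\ge1}\zeta_kw_k\Big). \tag{8}$$

Together with (3), this gives (i). The function $m$ is nondecreasing. So, if $m(0)\ge\delta$, then all $\theta_k$ vanish, which gives (iii).

To prove (ii), write $z=\sum\sigma_kw_k$ by (3). Let $\xi=\sigma_ka$ on $[t_k,t_{k+1}]$, let $\xi(1)=0$, and let $m\equiv0$. Since $a$ vanishes at each $t_k$ and at $1$, this pair is admissible. By (6), $\theta_k=1$ and $\zeta_k=\sigma_k$ for all $k$. The output is $(0,z)$.

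It remains to prove (iv). Let $m(0)\ge0$ and $m(1)>0$. We claim that

$$t\in J_k,\quad m(t)<\delta_k\quad\Longrightarrow\quad|\xi(t)|>a_k/2. \tag{9}$$

Suppose that $t\in J_k$ and $|\xi(t)|\le a_k/2$. On $[t-a_k/4,t]$, we have $|\xi|\le3a_k/4$. On the same interval, $a=a_k$, by (6) and the inequality $a_k\le\tau_k$. Therefore,

$$m(t)\ge m(0)+\frac{a_k}4\Big(\frac{7a_k^2}{16}\Big)^2\ge\frac{49}{1024}\,a_k^5>\delta_k.$$

This proves (9).

The set $\{t\in J_k:m(t)<\delta_k\}$ is an interval, possibly empty, and $\chi_k(m(t))$ vanishes on the rest of $J_k$. By (9) and the continuity of $\xi$, the function $\rho_k(\xi(t))$ is constantly $1$ or constantly $-1$ on this interval. Hence,

$$\zeta_k=\sigma_k\theta_k,\qquad\text{for some }\sigma_k\in\{-1,1\}. \tag{10}$$

If $\theta_{k+1}>0$, then $m<\delta_{k+1}$ at some point of $J_{k+1}$, and so on all of $J_k$. Thus,

$$\theta_{k+1}>0\quad\Longrightarrow\quad\theta_k=1. \tag{11}$$

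Since $m$ is continuous and $m(1)>0$, we have $m\ge\delta_k$ on $J_k$ for large $k$. For these $k$, $\theta_k=0$. Let now $k$ be the first index with $\theta_k<1$. By (11), $\theta_l=0$ for all $l>k$. In view of (10), the point (8) is the point (4) with $\theta=\theta_k$. So, it belongs to $\Gamma$.

Finally, if $m(1)=m(0)$, then $\xi^2\equiv a^2$, and $\xi$ vanishes near $0$. This is impossible when $|\dot\xi|=1$ almost everywhere. The last assertion of (iv) follows. $\square$

**Proof of Theorem 2.2.** Take $d=n-2$ and $x=(\xi,m,y)\in\mathbb R\times\mathbb R\times\mathbb R^d$. On $[0,4]$, consider the system

$$\dot\xi=[\kappa(t)+\beta(t-2)]u,\qquad\dot m=\kappa(t)p(t,\xi)+\beta(t-3)u,\qquad\dot y=b(t,\xi,m),$$

with $x(0)=0$. For every control with $|u|\le1$, the restriction of $(\xi,m)$ to $[0,1]$ is admissible, and $y(4)$ is the second component of its output. By Lemma 2.2(iv), $R\subset\mathbb R^2\times S$. This proves (i).

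Let $(\xi_1,m_1,z)\in[-1,1]^n$. Use the control $u=\dot\xi$ given by Lemma 2.2(ii) on $[0,1]$. Then, use the constant controls $0$, $\xi_1$, $m_1$ on the next three unit intervals. The final state is $(\xi_1,m_1,z)$, and Theorem 1.1 gives (ii). Statement (iii) follows, since $S\subset B$ and $S$ has Lebesgue measure zero in $\mathbb R^d$ for $d\ge2$. $\square$

**Remark 2.1.** The variable $m$ records every deviation of $\xi$ from the two tracks $\pm a$. By (11), once an edge of $\Gamma$ is left unfinished, no later edge is started. Smoothness is possible because the durations $\tau_k$ decrease polynomially and the steps $w_k$ exponentially, with the scales $a_k$ and $\delta_k$ in between.

**Remark 2.2.** For real analytic vector fields, the accessibility theory of Refs. 11–12 implies that $R$ has an interior point whenever $\operatorname{cl}R$ has one. So, Theorem 2.2 has no analytic counterpart. We do not know whether a smooth bang-bang system in $\mathbb R^3$ can satisfy $\operatorname{int}R=\emptyset\ne\operatorname{int}\operatorname{cl}R$.

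## 3. Optimization with Equality Constraints

In this section, we apply the above results to problem $(\mathrm P_z)$.

**Definition 3.1.** A feasible trajectory $\bar x$ is a weakly efficient solution of $(\mathrm P_z)$ if no feasible trajectory $x$ satisfies $F(x)-F(\bar x)\in-\operatorname{int}D$.

**Definition 3.2.** A multiplier at a feasible trajectory $\bar x$ is a nonzero pair $(y^*,z^*)\in D^+\times E^+$ such that

$$\langle y^*,F(x)\rangle+\langle z^*,G(x)-z\rangle\ge\langle y^*,F(\bar x)\rangle,\qquad\forall x\in Q, \tag{12}$$

$$\langle z^*,G(\bar x)-z\rangle=0. \tag{13}$$

**Definition 3.3.** Condition (CQ) holds at $z$ if the cone generated by $G(Q)-z+E$ is dense in $Z$.

These are the notions of Ref. 1, specialized to $(\mathrm P_z)$. Condition (12) is a global Lagrangian condition, and should be distinguished from the Pontryagin maximum principle. When $\operatorname{int}D\neq\emptyset$, Theorem 3.1 of Ref. 1 provides a multiplier at a weakly efficient solution under an ic-cone-convexlikeness assumption. With one equality constraint, close convexlikeness can take the place of this assumption outside a countable set.

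**Assumption (H).** $Z=\mathbb R\times Z_1$, $E=\{0\}\times E_1$, and $G=(g,h)$, where $E_1$ has nonempty interior in $Z_1$. Also, $\operatorname{int}D\ne\emptyset$. The case $Z_1=\{0\}$ is allowed.

Under Assumption (H), $N$ denotes the countable set associated with $g$ by Theorem 2.1. It does not depend on $F$, $h$, or the cones.

**Theorem 3.1.** Let Assumption (H) hold and let $(F,G)$ be closely $K$-convexlike. Let $z=(r,z_1)$, with $r\notin N$. Then, every weakly efficient solution $\bar x$ of $(\mathrm P_z)$ has a multiplier $(y^*,z^*)$. If (CQ) holds at $z$, then $y^*\ne0$.

**Proof.** Since $\operatorname{cl}Q$ is compact, the set

$$C=(F,G)(\operatorname{cl}Q)+K-(F(\bar x),z)$$

is a translate of $\operatorname{cl}[(F,G)(Q)+K]$. So, it is convex. Consider the open convex cones

$$O_+=(-\operatorname{int}D)\times(0,\infty)\times(-\operatorname{int}E_1),\qquad
O_-=(-\operatorname{int}D)\times(-\infty,0)\times(-\operatorname{int}E_1).$$

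Suppose that $C$ meets both. By convexity, it then meets $(-\operatorname{int}D)\times\{0\}\times(-\operatorname{int}E_1)$. Hence, some $x\in\operatorname{cl}Q$ satisfies

$$F(x)-F(\bar x)\in-\operatorname{int}D,\qquad g(x)=r,\qquad h(x)-z_1\in-\operatorname{int}E_1.$$

By Theorem 2.1, some $x\in Q$ satisfies the same conditions. This contradicts the weak efficiency of $\bar x$.

So, $C$ can be separated from one of the cones $O_\pm$. As the origin lies in the closure of that cone, we obtain a nonzero continuous functional $(y^*,z^*)$ which is nonnegative on $C$. This gives (12), and the equality $C+K=C$ gives $(y^*,z^*)\in D^+\times E^+$. Taking $x=\bar x$ in (12) and using $G(\bar x)-z\in-E$, we obtain (13).

If $y^*=0$, then $z^*$ is nonnegative on $G(Q)-z+E$. Under (CQ), this forces $z^*=0$, a contradiction. $\square$

The corresponding statement on gaps needs no convexity.

**Proposition 3.1.** Let Assumption (H) hold, with $Y=\mathbb R$ and $D=\mathbb R_+$, and let $r\notin N$. If $Z_1=\{0\}$, there is no gap at $r$. In general, for any $z_1\in Z_1$ and $e\in\operatorname{int}E_1$, there is a gap at $(r,z_1+se)$ for at most countably many $s\in\mathbb R$.

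**Proof.** The first assertion is immediate from Theorem 2.1. For $s'<s$, a relaxed trajectory feasible for $(r,z_1+s'e)$ satisfies $h(x)-z_1-se\in-\operatorname{int}E_1$. By the same theorem,

$$\hat v(r,z_1+se)\le v(r,z_1+se)\le\hat v(r,z_1+s'e).$$

So, there is no gap at the points of continuity of the monotone extended-real-valued function $s\mapsto\hat v(r,z_1+se)$. $\square$

We turn to the main results. From now on, $Y=\mathbb R$, $D=\mathbb R_+$, and $E=\{0\}$. With $\delta$ as in Lemma 2.2, put

$$\gamma(m)=1-\chi(m/\delta-1).$$

This function has values in $[0,1]$, vanishes for $m\le\delta$, and equals $1$ for $m\ge2\delta$.

**Theorem 3.2.** Let $d\ge2$, $Z=\mathbb R^d$, and $B=[-1,1]^d$. There is a time-dependent smooth bang-bang system in $\mathbb R^{d+3}$, with $F$ and $G$ given by coordinates of the final state, such that:

(i) $\operatorname{cl}[(F,G)(Q)+K]=\mathbb R_+\times B$. Thus, $(F,G)$ is closely $K$-convexlike, $\hat v=0$ on $B$, and no target outside $B$ is feasible.

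(ii) For every $z\in B$, problem $(\mathrm P_z)$ has a solution and $v(z)>0$. Moreover, $v=1$ on $B$ outside a countable union of segments.

(iii) For every $z\in\operatorname{int}B$, condition (CQ) holds, but no solution of $(\mathrm P_z)$ has a multiplier.

**Proof.** Let $x=(\xi,m,c,y)\in\mathbb R^3\times\mathbb R^d$. On $[-d-1,1]$, consider the system

$$\dot\xi=u,\qquad\dot m=p(t,\xi),\qquad\dot c=\ell(t,m),\qquad
\dot y=b(t,\xi,m)+u\,\gamma(m)\sum_{i=1}^d\beta(t+i)e_i, \tag{14}$$

with $x(-d-1)=0$. Put $F(x)=c(1)$, $G(x)=y(1)$, and $A=(F,G)(Q)$. By compactness, $\operatorname{cl}A=(F,G)(\operatorname{cl}Q)$. We show that

$$\{1\}\times B\subset A\subset\Gamma\cup(\{1\}\times B), \tag{15}$$

$$\{0\}\times B\subset\operatorname{cl}A\subset[0,1]\times B. \tag{16}$$

Take any control with $|u|\le1$. The function $m$ is nonnegative and nondecreasing, $c(0)=0$, and $y(0)\in B$. Also, $(c(1),y(1)-y(0))$ is the output of the restriction of $(\xi,m)$ to $[0,1]$.

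If $m(0)\ge\delta$, then $(c(1),y(1))=(1,y(0))$, by Lemma 2.2(iii). If $m(0)<\delta$, then $\gamma(m(t))=0$ for $t\le0$, so that $y(0)=0$. In this case, $(c(1),y(1))$ belongs to $[0,1]\times B$, by Lemma 2.2(i). It belongs to $\Gamma$ if $u=\pm1$, by Lemma 2.2(iv). This proves the right-hand inclusions in (15) and (16).

Let $z\in B$. Take $u=1$ on $[-d-1,-d]$. Since $a$ vanishes there, $m(-d)=1/5\ge2\delta$. So, $\gamma(m)=1$ from then on. By (5), we can choose $u=\pm1$ on $[-d,0]$ so that $y(0)=z$. Any continuation gives $(c(1),y(1))=(1,z)$. This completes the proof of (15).

Next, let $\xi=a$ for $t\le0$, and continue with the function given by Lemma 2.2(ii). The control $u=\dot\xi$ gives $m\equiv0$ and $(c(1),y(1))=(0,z)$. By Theorem 1.1, this completes the proof of (16).

Statement (i) follows from (16). By (15), the set of the costs of the ordinary trajectories feasible for $z\in B$ contains $1$ and is contained in $\{1\}\cup\Gamma(z)$. By Lemma 2.1, it is a finite set of positive numbers. It equals $\{1\}$ if $z\notin S$. This proves (ii).

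Let $z\in\operatorname{int}B$. Since $G(Q)=B$, condition (CQ) holds. By (12), a multiplier at a solution would attain its minimum over $A+K$ at the point $(v(z),z)$. By continuity and (i), it would attain its minimum over $\mathbb R_+\times B$ at the same point. But this point is interior to $\mathbb R_+\times B$, by (ii). Hence, the multiplier would be zero. This proves (iii). $\square$

**Remark 3.1.** For $z\in\operatorname{int}B$, the cone generated by $A+K-(v(z),z)$ is dense in $\mathbb R^{1+d}$. So, the near subconvexlikeness assumption of Ref. 2 holds at every solution. By Theorem 3.1 of Ref. 1, the ic-cone-convexlikeness assumption holds at none of them. Thus, condition (2) cannot be omitted from that theorem, even if the data are smooth and one asks for a multiplier at only one interior target.

**Example 3.1.** Inclusions (15) and (16) also hold for $d=1$. By Lemma 2.1, system (14) then has a solution, a gap, and no multiplier at every dyadic rational target in $(-1,1)$. So, the exceptional set in Theorem 3.1 and Proposition 3.1 can be dense in the set of feasible targets.

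**Remark 3.2.** Let $d\ge2$ and let $v_1\le v_2$ be any smooth functions on $\mathbb R^d$. For system (14), take the terminal cost $v_1(y)+[v_2(y)-v_1(y)]c$. By (15) and (16), $\hat v=v_1$ on $B$ and $v=v_2$ on $B\setminus S$. So, the two value functions can be prescribed independently at almost every target, subject only to their order. Some exceptional set is unavoidable, since $\hat v$ is the lower semicontinuous envelope of $v$.

The proof of Theorem 3.2 uses the exact initial value $m=0$. One might therefore expect to remove the gap by changing the initial state together with the target. We now show that this too can fail. The idea is to use Lemma 2.2 twice, once backward in time, so that one of the two copies applies whatever the sign of $m$ between them.

**Theorem 3.3.** There exist compactly supported $C^\infty$ vector fields $f_0,f_1$ on $\mathbb R^7$, a $C^\infty$ function $L\ge0$, and a nonempty open set $W\subset\mathbb R^7\times\mathbb R^7\times(0,\infty)$ with the following property. For every $(x^0,x^1,T)\in W$, the problem

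$$\min\int_0^TL(x)\,dt,\qquad\text{s.t. }\dot x=f_0(x)+uf_1(x),\quad u=\pm1,\quad x(0)=x^0,\quad x(T)=x^1,$$

is feasible and has a positive infimum, while the relaxed minimum is $0$. Outside countably many hyperplanes, the infimum is at least $1$.

**Proof.** Apply Lemma 2.2 with $d=2$. Write $x=(s,\xi,m,y)$, with $y\in\mathbb R^4=\mathbb R^2\times\mathbb R^2$. Let $e_1,\dots,e_4$ be the unit vectors of $\mathbb R^4$ and let $M=2000$. Consider the system and the integrand

$$\begin{aligned}
\dot s&=1+\tfrac12\psi(s-4)u,\\
\dot\xi&=[\beta(s+8)+\kappa(s)+M\beta(s-2)]u,\\
\dot m&=\kappa(s)p(s,\xi)+[\beta(s+7)+M\beta(s-3)]u,\\
\dot y&=\big(b(s,\xi,m),\ b(-s,\xi,-m)\big)+2u\,\gamma(m)\sum_{i=1}^4\beta(s+7-i)e_i,\\
L&=\ell(s,m)+\ell(-s,-m).
\end{aligned}$$

We always have $\dot s\ge1/2$, and $\dot s=1$ for $s\notin(4,5)$. For $s\notin(-8,4)$, the other coordinates are constant and $L=0$.

We first choose $W$. Suppose that $u$ switches from $1$ to $-1$ when $s=s_*\in[4,5]$. The time which $s$ needs to cross $[4,5]$ depends continuously on $s_*$. It is greater than $1$ for $s_*=4$ and less than $1$ for $s_*=5$. Choose $\eta\in(0,1/2)$ such that every crossing time in $[1-3\eta,1+3\eta]$ occurs. Let $W$ be the open ball of radius $\eta$, in the maximum norm, centered at

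$$x^0=(-9,0,0,0),\qquad x^1=(6,0,0,0),\qquad T=15.$$

Fix $(x^0,x^1,T)\in W$ and write $x^j=(s^j,\xi^j,m^j,y^j)$. The condition $s(T)=s^1$ requires the crossing time $T-(4-s^0)-(s^1-5)$. This number differs from $1$ by less than $3\eta$, so the condition can be met without affecting the other coordinates or the cost. In the rest of the proof, we use $s\in[-8,4]$ as the time variable. Put

$$y^1-y^0=(z',z'')\in B\times B,\qquad B=[-1,1]^2.$$

*The relaxed minimum is zero.* By (5), we can steer $\xi$ to $0$ on $[-8,-7]$ and $m$ to $0$ on $[-7,-6]$. Take $u=0$ on $[-6,-1]$. Let $\xi'$ and $\xi''$ be the functions given by Lemma 2.2(ii) for $z'$ and $z''$. Follow $\xi(s)=\xi''(-s)$ on $[-1,0]$, then $\xi(s)=\xi'(s)$ on $[0,1]$, and take $u=0$ on $[1,2]$. Since $p$ is even in its first argument, $m=0$ on $[-6,2]$. The increment of $y$ is $(z',z'')$, and the cost is $0$. On $[2,3]$ and $[3,4]$, steer $\xi$ and $m$ to $\xi^1$ and $m^1$.

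*The ordinary problem is feasible.* Steer $\xi$ to $0$ on $[-8,-7]$, using (5), and take $u=1$ on $[-7,-6]$. On $[-6,-2]$, whatever the control, we have $\xi=0$ and $m=m^0+1\in(1/2,3/2)$, so that $\gamma(m)=1$. Take $u=1$ on $[-2,2]$. By (3) and (7), the increment $\Delta$ of $y$ on $[-2,2]$ lies in $[-1,1]^4$. It does not depend on the control used on $[-6,-2]$. By (5), we can choose that control so that the increment of $y$ on $[-6,-2]$ is $(z',z'')-\Delta\in[-2,2]^4$.

On $[-2,2]$, we have $0\le\xi\le4$, hence $p\le256$ and $0\le m\le1026$. By (5) and the choice of $M$, we can then steer $\xi$ and $m$ to $\xi^1$ and $m^1$ with $u=\pm1$.

*The ordinary infimum is positive.* For $z\in\mathbb R^2$, put

$$\varphi(z)=\min\,[\{1\}\cup\Gamma(z)].$$

By Lemma 2.1, $\varphi$ is well defined and positive. It equals $1$ outside $S$. We claim that every feasible ordinary trajectory has cost at least

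$$\min\{\varphi(z'),\varphi(z'')\}. \tag{17}$$

The function $m$ is constant on $[-6,-2]$ and nondecreasing on $[-2,2]$. The two pairs

$$(\xi(t),m(t))\qquad\text{and}\qquad(\xi(-t),-m(-t)),\qquad0\le t\le1,$$

are admissible, and their first components have derivative $\pm1$ almost everywhere. Let $(c',\Delta')$ and $(c'',\Delta'')$ be their outputs. The cost equals $c'+c''$, and both terms are nonnegative.

If $m(-2)\ge\delta$, then $c'=1$, by Lemma 2.2(iii), and the claim holds. Otherwise, $\gamma(m)=0$ on $[-6,-2]$, and feasibility gives $\Delta'=z'$ and $\Delta''=z''$. If $m(0)\ge0$, then Lemma 2.2(iv) applies to the first pair and gives $c'\in\Gamma(z')$. If $m(0)\le0$, it applies to the second pair and gives $c''\in\Gamma(z'')$. This proves the claim.

The number (17) is positive. It equals $1$ unless $z'\in S$ or $z''\in S$. Since $S$ lies in countably many lines of $\mathbb R^2$, these exceptional data lie in countably many hyperplanes. $\square$

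**Remark 3.3.** In the lower bounds for the cost, the restriction $u=\pm1$ is used only to exclude the identity $\xi^2\equiv a^2$ on $[0,1]$ in Lemma 2.2(iv). This identity also fails if $\xi$ is piecewise affine with finitely many pieces. So, the same lower bounds hold for all piecewise constant controls with values in the convex set $[-1,1]$. If the terminal constraints are imposed exactly, such controls fail to approximate the relaxed optimal value at every target in Theorem 3.2(ii), and for all data in $W$.

**Remark 3.4.** Our examples do not conflict with Refs. 5–12. They show that, for general smooth systems, no condition which excludes a gap can always be secured by a small change of the boundary data. In particular, the almost-everywhere results of Ref. 10 for inequalities have no counterpart excluding gaps for two or more equalities. The examples depend on flat cutoff functions, and we make no claim of stability under perturbations of the vector fields. Nor do we claim that the state dimensions are minimal. The number two of equality constraints in Theorem 3.2 is minimal, by Theorem 3.1 and Proposition 3.1.
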